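# MINIMAX CONFIDENCE BALLS FOR A NORMAL MEAN IN ANY NORM WITH A LARGE CRITICAL VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the usual $1-\alpha$ confidence ball, in an arbitrary norm or seminorm, for the mean of a normal vector with known covariance $\Sigma$, where $\alpha<1/2$. Suppose that its standardized critical value exceeds a constant depending only on $\alpha$ and a tolerance $\varepsilon$. We prove that shrinking the center toward the origin can then raise the coverage probability at every parameter point. The same rule comes within $\varepsilon$ of the Bayes coverage under every prior $N(0,b^2\Sigma)$. Moreover, a dominating ball can have, with high probability, about half the usual radius at the origin, and one half is the best factor valid for all norms. The constant does not depend on the dimension, the covariance or the norm, but the value obtained is very large.

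*AMS subject classifications.* Primary 62C20; secondary 62F25, 62J15.

*Key words and phrases.* Confidence sets, Stein estimation, simultaneous intervals, minimaxity, Gaussian measure of convex sets.

## 1. Introduction

Hwang and Casella (1982) proved that, in four or more dimensions, a confidence sphere covers a normal mean more often when it is moved to a suitable positive-part James–Stein estimator. They noted that the new sphere also yields intervals for individual components. The intervals used in practice, however, such as those of Tukey, Dunnett and Šidák, come from regions that are not spheres. This paper asks whether a large gain in coverage at no cost is special to the sphere or is available for every symmetric convex shape.

Let $X\sim N_p(\theta,\Sigma)$, with $\Sigma$ known and positive definite. Fix $0<\alpha<1/2$ and a nonzero seminorm $\|\cdot\|$. The usual confidence ball is

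$$B_0(X)=\{\theta:\|\theta-X\|<c\},\qquad P_\theta(\|X-\theta\|<c)=1-\alpha. \tag{1.1}$$

Define its *standardized critical value* by

$$\rho=c/\sigma,\qquad \sigma=\max\{\|x\|:x'\Sigma^{-1}x\le1\}. \tag{1.2}$$

For any family of simultaneous intervals $a'X\pm c\,(a'\Sigma a)^{1/2}$, the number $\rho$ is just the multiplier $c$. Table 1 gives some examples.

TABLE 1. *Growth of $\rho$ for fixed $\alpha$ and $\Sigma=I$*

| Region | Seminorm | $\rho\sim$ |
|---|---|---|
| Sphere | $(\sum x_i^2)^{1/2}$ | $p^{1/2}$ |
| Šidák | $\max_i\lvert x_i\rvert$ | $(2\log p)^{1/2}$ |
| Tukey | $\max_{i,j}\lvert x_i-x_j\rvert$ | $2(\log p)^{1/2}$ |
| Dunnett | $\max_i\lvert x_i-x_1\rvert$ | $(\log p)^{1/2}$ |
| $n\times n$ mean matrix | operator norm | $2n^{1/2}$ |

There is a simple limit on what recentering can achieve. If $\theta\sim N(0,b^2\Sigma)$, the inequality of Anderson (1955), applied to the posterior, shows that the largest average coverage of a ball of radius $c$ is

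$$\Gamma(b)=P\{\|X-\theta\|<c(1+b^{-2})^{1/2}\},\qquad \Gamma(0)=1. \tag{1.3}$$

Since $\Gamma(b)\to1-\alpha$ as $b\to\infty$, no such ball has confidence coefficient above $1-\alpha$. We call a ball of radius $c$ *minimax* if its coverage is never below $1-\alpha$.

The study of improved confidence sets began with Stein (1962). Brown (1966) and Joshi (1967) proved that the usual sphere is inadmissible for $p\ge3$. Brown's argument covers general invariant losses under regularity conditions, and is the closest earlier result for general shapes; see also Berger (1976). It uses a small perturbation of $X$ and gives no gain that is uniform over shapes or dimensions. Explicit and substantial improvements were developed by Hwang and Casella (1982, 1984), Casella and Hwang (1983), Shinozaki (1989), Tseng and Brown (1997), Samworth (2005), and Abeysekera and Kabaila (2017). Casella and Hwang (2012) survey this work, in which the benchmark is always the sphere or the ellipsoid determined by $\Sigma$.

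Other shapes have mostly been studied with other aims. Arlot, Blanchard and Roquain (2010) and Zinovev (2026) calibrate the radius in general norms. Benjamini, Madar and Stark (2013) modify simultaneous intervals so as to determine more signs. Li (1989), Baraud (2004), Genovese and Wasserman (2008), and Cai, Low and Ma (2014) study how far the size of a valid ball or band can adapt to the parameter.

The James–Stein estimator itself does not answer our question. Take $\Sigma=I$ and $\theta=(p^{1/2},0,\dots,0)$. With shrinkage constant $p-2$, the estimator misses the first coordinate by about $p^{1/2}/2$, so the coverage of the recentered Šidák cube tends to zero.

Our main result is that the following hold whenever $\rho\ge\rho_0(\alpha,\varepsilon)$, whatever $p$, $\Sigma$ and the seminorm may be.

1. There is a ball of radius $c$, centered at a multiple of $X$, whose coverage exceeds $1-\alpha$ for every $\theta$ and whose average coverage is at least $\Gamma(b)-\varepsilon$ for every $b$. Thus the two familiar virtues of the James–Stein estimator, minimaxity and near Bayes optimality (Efron and Morris, 1973), can be had in every such norm.

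2. Any other $1-\alpha$ confidence set can be converted into one that always fits inside a ball of radius $c$ and has coverage above $1-\alpha$ everywhere. Near the origin, the new set lies inside the given one with probability at least $1-\varepsilon$. Randomization is unnecessary if the given set has an open graph.

3. In particular, there is a ball whose radius never exceeds $c$, whose coverage always exceeds $1-\alpha$, and whose radius at $\theta=0$ is at most $(\frac12+\varepsilon)c$ with probability at least $1-\varepsilon$. For the cube, $\frac12$ cannot be reduced.

These statements concern exact coverage at every $\theta$. The rules are first constructed with randomization, which is then removed by an existence argument. The value obtained for $\rho_0$ is far too large for practical use.

The difficulty is that the gain from shrinkage vanishes as $\theta$ recedes, so no fixed error term can be tolerated. Nor do we have a usable formula for the boundary of the region. Instead, we show that shrinkage by an amount $\eta$ gains at least a multiple of $\rho\eta$ whenever $\theta$ lies in a certain large convex set. We test for this set on a copy of $X$ to which noise of variance of order $1/\eta$ has been added. By symmetry, selection on this copy costs much less than the gain. Mixing over a geometric sequence of values of $\eta$ leaves a positive surplus of coverage at every $\theta$. That surplus then pays for the errors of any rule that is only approximately valid.

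Section 2 constructs the surplus, and Section 3 proves the main results. Section 4 contains comments. The Appendix removes the randomization.

## 2. Coverage probabilities of shrunken balls

Replacing $X$ by $\Sigma^{-1/2}X$ and $\|x\|$ by $\|\Sigma^{1/2}x\|$, we assume in all proofs that $\Sigma=I$. Write $Z=X-\theta$, let $\gamma$ be its distribution, and let $|\cdot|$ be the Euclidean norm. Let $\Phi$ and $\varphi$ be the univariate normal distribution function and density, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

The set $K=\{z:\|z\|<c\}$ is symmetric and convex. It contains the open Euclidean ball of radius $\rho$ and lies in a symmetric slab of half-width $\rho$. For $\eta\ge0$ put

$$B_\eta(X)=\{\theta:\|\theta-X/(1+\eta)\|<c\}.$$

Then

$$\theta\in B_\eta(X)\iff Z\in K_\eta(\theta):=(1+\eta)K+\eta\theta. \tag{2.1}$$

We use the following standard facts; see Bogachev (1998).

(i) The function $(\lambda,v)\mapsto\log\gamma(\lambda K+v)$ is concave for $\lambda>0$ (Prékopa, 1973). Being even in $v$, it is largest at $v=0$ for each $\lambda$.

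(ii) The Euclidean $s$-neighborhood of a Borel set $A$ has measure at least $\Phi\{\Phi^{-1}(\gamma(A))+s\}$ (Borell, 1975; Sudakov and Tsirelson, 1978). Hence

$$\gamma((1+\eta)K)\ge\Phi(z_\alpha+\eta\rho). \tag{2.2}$$

(iii) An $L$-Lipschitz function of $Z$ has variance at most $L^2$.

(iv) A convex set at Euclidean distance $d$ from $y$ has $N(y,I)$ probability at most $e^{-d^2/2}$.

(v) $E\gamma(A+sZ)=\gamma(A/(1+s^2)^{1/2})$.

The first lemma controls the cost of a shift.

**LEMMA 2.1.** *Fix $\lambda>0$ and let $\ell(v)=\log\gamma(\lambda K)-\log\gamma(\lambda K+v)$. Then $\ell$ is nonnegative, even and convex. The functions $(2\ell)^{1/2}$ and $v\mapsto\gamma(\lambda K+v)$ are 1-Lipschitz, and*

$$|E\{Z1_{\lambda K+v}(Z)\}|\le(2\ell(v))^{1/2}.$$

**PROOF.** The first assertion is (i). Since

$$\gamma(\lambda K+v)=e^{-|v|^2/2}\int_{\lambda K}e^{-v'z}\,d\gamma(z),$$

the function $\ell(v)-|v|^2/2$ is concave. Therefore

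$$0\le\ell(v-\nabla\ell(v))\le\ell(v)-|\nabla\ell(v)|^2/2,$$

and so $|\nabla\ell|\le(2\ell)^{1/2}$. Finally,

$$E\{Z1_{\lambda K+v}(Z)\}=-\nabla_v\gamma(\lambda K+v)=\gamma(\lambda K+v)\nabla\ell(v),$$

and every unit linear functional of the left side is at most $E|Z_1|<1$. □

For $0<t<1$, a *noisy copy* of $X$ is

$$Y_t=t^{1/2}X+(1-t)^{1/2}Z^*\sim N(t^{1/2}\theta,I),$$

where $Z^*$ is an independent standard normal vector. Selecting on such a copy is a known device in selective inference (Tian and Taylor, 2018; Rasines and Young, 2023). The next lemma is the maximal correlation inequality of Gebelein (1941), with the linear term kept separate.

**LEMMA 2.2.** *Let $g:\mathbb R^p\to[0,1]$ be measurable, and let $F$ be an event determined by $Y_t$. For fixed $\theta$, the quantity $|E\{1_Fg(Z)\}-P(F)Eg(Z)|$ is bounded by each of*

$$\tfrac12\{tP(F)\}^{1/2}\qquad\text{and}\qquad P(F)^{1/2}\left[t^{1/2}|E\{Zg(Z)\}|+t/2\right].$$

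**PROOF.** Put $G=Y_t-t^{1/2}\theta$. By Mehler's formula, conditioning on $G$ multiplies the Hermite component of degree $k$ of $g$ by $t^{k/2}$. Since $\operatorname{Var}g(Z)\le1/4$, the variance of $E\{g(Z)\mid G\}$ is at most $t/4$. It is also at most $t|E\{Zg(Z)\}|^2+t^2/4$. Apply the Cauchy–Schwarz inequality to the covariance of $1_F$ and $E\{g(Z)\mid G\}$. □

For the rest of this section fix $0<\varepsilon\le\alpha/2$, and suppose that

$$\kappa:=\rho\,\varphi(z_{\alpha/2})\ge10^{13}. \tag{2.3}$$

Define $\eta_0$ by $\gamma((1+\eta_0)K)=1-\alpha+\varepsilon$, and for $k\ge0$ put

$$\eta_k=4^{-k}\eta_0,\qquad m_k=\log\frac{\gamma((1+\eta_k)K)}{\gamma(K)}.$$

By (2.2), $z_\alpha+\eta_0\rho\le z_{\alpha/2}$ and $\varepsilon\ge\Phi(z_\alpha+\eta_0\rho)-\Phi(z_\alpha)\ge\kappa\eta_0$. Also $m_0\ge\varepsilon$, and (i) gives $m_{k+1}\ge m_k/4$. Thus

$$\kappa\eta_k\le4^{-k}\varepsilon\le m_k\le\log2,\qquad m_k\le4m_{k+1}. \tag{2.4}$$

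Let $\ell_k$ be the function of Lemma 2.1 for $\lambda=1+\eta_k$. Then

$$\gamma(K_{\eta_k}(\theta))=(1-\alpha)\exp\{m_k-\ell_k(\eta_k\theta)\}. \tag{2.5}$$

The original seminorm need not control $\ell_k$ well, so we construct seminorms that do.

**LEMMA 2.3.** *There are seminorms $N_0,N_1,\dots$ such that, for every $k$ and $x$,*

(a) $N_k(x)\le1$ *implies* $\ell_k(\eta_k^{1/2}x)\le m_k/4$;

(b) $N_k(x)\le5\kappa^{-1/2}|x|$ *and* $EN_k(Z)\le18$;

(c) $N_{k+1}(x)\le2^{1/2}N_k(x)$.

**PROOF.** Let $n_k$ be the gauge of the closed symmetric convex set

$$D_k=\{x:\ell_k(\eta_k^{1/2}x)\le m_k/4\}.$$

Lemma 2.1 gives $\ell_k(v)\le|v|^2/2$. By (2.4), $n_k(x)\le(2/\kappa)^{1/2}|x|$.

We next show that $D_k$ is large in Gaussian measure. Drop the subscript $k$ and put $\lambda=1+\eta\le2$. Then

$$\lambda(1+\eta/16)^{-1/2}\ge\lambda-\eta/16=\tfrac{15}{16}\lambda+\tfrac1{16}.$$

By (v) and then (i),

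$$E\left[1-e^{-\ell(\eta^{1/2}Z/4)}\right]\le1-\frac{\gamma((\lambda-\eta/16)K)}{\gamma(\lambda K)}\le1-e^{-m/16}\le\frac m{16}.$$

Since $m\le\log2$, we have $1-e^{-m/4}\ge m/5$. Markov's inequality gives $P(Z/4\notin D_k)\le5/16$. Thus the median of $n_k(Z)$ is at most 4, and (iii) gives $En_k(Z)\le5$. Now take

$$N_k=\sum_{j\ge0}2^{-j/2}n_{k+j}.$$

Parts (a) and (c) follow from $N_k=n_k+2^{-1/2}N_{k+1}$. Part (b) follows from $\sum_j2^{-j/2}=2+\sqrt2$. □

Consider the following randomized ball $B^*$. Independently of $X$, choose $k\ge0$ with probability $w_k=2^{-k-1}$. Draw a noisy copy $Y_{t_k}$ with $t_k=72^2\eta_k<1$, and set

$$B^*=\begin{cases}B_{\eta_k}(X)&\text{if }N_k(Y_{t_k})\le72,\\ B_0(X)&\text{otherwise.}\end{cases} \tag{2.6}$$

**THEOREM 2.1.** *Assume (2.3), and put $r(\theta)=\eta_0^{1/2}N_0(\theta)$. For every $\theta$,*

$$P_\theta(\theta\in B^*)\ge1-\alpha+\Delta(\theta),\qquad \Delta(\theta)=\frac{10^{-5}\varepsilon}{\{1+r(\theta)\}^6}. \tag{2.7}$$

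**PROOF.** Fix $\theta$. Let $F_k$ be the event $N_k(Y_{t_k})\le72$. The excess of the coverage over $1-\alpha$ is $\sum_kw_kH_k$, where

$$H_k=E\left[1_{F_k}\{1_{K_{\eta_k}(\theta)}(Z)-1_K(Z)\}\right].$$

Let $d_k$ be the Euclidean distance from $t_k^{1/2}\theta$ to the convex set $\{N_k\le72\}$. By (iv), $P(F_k)\le e^{-d_k^2/2}$.

We first bound a single $H_k$, omitting the subscript. Since $\eta\theta=\eta^{1/2}(t^{1/2}\theta)/72$, Lemmas 2.1 and 2.3(a) give

$$\{2\ell(\eta\theta)\}^{1/2}\le(m/2)^{1/2}+\eta^{1/2}d/72. \tag{2.8}$$

Hence $\ell(\eta\theta)\le m/2+\eta d^2$. By (2.5) and $e^x-1\ge x$,

$$\gamma(K_\eta(\theta))-\gamma(K)\ge(1-\alpha)\{m-\ell(\eta\theta)\}\ge m/4-\eta d^2.$$

Apply the second bound of Lemma 2.2 to each of the two indicators in $H$. The linear term for $K$ vanishes by symmetry. The linear term for $K_\eta(\theta)$ is bounded by Lemma 2.1 and (2.8). We obtain

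$$H\ge P(F)(m/4-\eta d^2)-P(F)^{1/2}\{72(\eta m)^{1/2}+\eta d+72^2\eta\}.$$

Since $\eta\le m/\kappa$ and $\kappa\ge72^2$, the subtracted terms total at most

$$m\kappa^{-1/2}(144+d+d^2)e^{-d^2/4}.$$

Consequently,

$$H_k\ge m_k\left\{P(F_k)/4-150\,\kappa^{-1/2}e^{-d_k^2/8}\right\}. \tag{2.9}$$

We now sum over $k$. Put $r_k=\eta_k^{1/2}N_k(\theta)$. Lemma 2.3(c) gives $r_{k+1}\le2^{-1/2}r_k$, so there is a least index $k^*$ with $r_{k^*}\le1/2$.

If $k\ge k^*$, then $N_k(t_k^{1/2}\theta)\le36$. Lemma 2.3(b) and Markov's inequality give $P(F_k)\ge1/2$. Hence $H_k\ge m_k/10$.

If $k=k^*-j$ with $j\ge1$, then $r_k>2^{(j-3)/2}$. By Lemma 2.3(b),

$$d_k\ge\tfrac{72}5\kappa^{1/2}(r_k-1)^+\ge1000\,(2^{(j-3)/2}-1)^+.$$

Also $w_km_k\le8^jw_{k^*}m_{k^*}$ by (2.4). The sum of $8^je^{-d_k^2/8}$ over these indices is at most $8+64+512+1=585$. Therefore

$$\sum_kw_kH_k\ge w_{k^*}m_{k^*}\left(\frac1{10}-\frac{150\cdot585}{\kappa^{1/2}}\right)\ge\frac{w_{k^*}m_{k^*}}{20}\ge\frac{8^{-k^*}\varepsilon}{40}.$$

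If $k^*\ge1$, then $1/2<r_{k^*-1}\le2^{-(k^*-1)/2}r(\theta)$. So in all cases $8^{k^*}\le512\{1+r(\theta)\}^6$, and (2.7) follows. □

## 3. Minimax confidence balls

The surplus in Theorem 2.1 is small, but near the origin it is bounded below independently of the dimension and the norm. This is enough to produce gains of the largest possible size.

Let $P^{b,\mu}$ denote probability when $\theta\sim N(\mu,b^2\Sigma)$ and $X\mid\theta\sim N(\theta,\Sigma)$, and write $P^b=P^{b,0}$. The case $b=0$ is that of a fixed parameter. The *graph* of a confidence set $C'$ is $\{(\theta,x):\theta\in C'(x)\}$.

**THEOREM 3.1.** *Let $0<\alpha<1/2$ and $\varepsilon>0$. There are constants $\rho_0$ and $\beta>0$, depending only on $\alpha$ and $\varepsilon$, such that the following holds for every $p$, $\Sigma$ and seminorm with $\rho\ge\rho_0$.*

*Let $C'$ be a confidence set with open graph and with coverage at least $1-\alpha$ at every $\theta$. Then there are a Borel function $\eta:\mathbb R^p\to[0,1]$ and a Borel set $S$ for which*

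$$B=B_{\eta(X)}(X),\qquad C=\begin{cases}B\cap C'(X)&\text{if }X\in S,\\ B&\text{otherwise}\end{cases}$$

*satisfy*

(a) $P_\theta(\theta\in B)\ge P_\theta(\theta\in C)>1-\alpha$ *for every* $\theta$;

(b) $P^b(\theta\in B)\ge\Gamma(b)-\varepsilon$ *for every* $b\ge0$;

(c) $P^{b,\mu}(X\in S)\ge1-\varepsilon$ *whenever* $b^2\le\beta\rho$ *and* $\mu'\Sigma^{-1}\mu\le\beta^2\rho^2$.

*If the graph of $C'$ is only Borel, the same holds with randomized choices of $\eta$ and $S$.*

**REMARK.** With $C'=\mathbb R^p$, parts (a) and (b) concern recentering alone. A single minimax rule then comes within $\varepsilon$ of the bound (1.3) for all $b$, although that bound allows the rule to know $b$ and to violate minimaxity. In particular, the coverage at $\theta=0$ is at least $1-\varepsilon$.

We first construct a rule that has these properties apart from a small deficit in (a).

**LEMMA 3.1.** *Let $h=\alpha/(J+1)$, where $J\ge1$ is an integer. There are $\rho_1$ and $\beta_1>0$, depending only on $\alpha$ and $h$, such that for $\rho\ge\rho_1$ there exist numbers $0=u_0<\dots<u_J\le1$ and a randomized index $\hat\jmath$ with the following properties.*

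*Put $\tilde B=B_{u_{\hat\jmath}}(X)$. Let $C'$ have Borel graph and coverage at least $1-\alpha$. Put $\tilde C=\tilde B\cap C'(X)$ if $\hat\jmath=J$, and $\tilde C=\tilde B$ otherwise. Then*

(a) $P_\theta(\theta\in\tilde C)\ge1-\alpha-5h$ *for every* $\theta$;

(b) $P^b(\theta\in\tilde B)\ge\Gamma(b)-6h$ *for every* $b\ge0$;

(c) $P^{b,\mu}(\hat\jmath=J)\ge1-h$ *if* $b^2\le\beta_1\rho$ *and* $|\mu|\le\beta_1\rho$.

**PROOF.** Here "for large $\rho$" always means above a bound depending only on $\alpha$ and $h$. Let $q_j=1-\alpha+jh$, and define $u_j$ by

$$\gamma((1+u_j)^{1/2}K)=q_j,\qquad0\le j\le J.$$

By (2.2), $u_J\le3z_h/\rho\le1$ for large $\rho$. The function $g_j(\theta)=\gamma(K_{u_j}(\theta))$ is log-concave and $u_j$-Lipschitz. Set $t=h^2/(J+1)^2$ and $\hat\theta=t^{-1/2}Y_t$, and define

$$\hat\jmath=\max\{j:g_j(\hat\theta)\ge q_j-h\}.$$

The index 0 always qualifies.

Call $j$ *misleading* at $\theta$ if $g_j(\theta)<q_j-2h$. In that case $j\ge1$, and $\theta$ is at distance at least $h/u_j$ from the convex set $\{g_j\ge q_j-h\}$. By (iv), for large $\rho$,

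$$P_\theta(\hat\jmath\text{ is misleading})\le J\exp\{-th^2/(2u_J^2)\}\le h. \tag{3.1}$$

Apply the first bound of Lemma 2.2 to each event $\{\hat\jmath=j\}$. It shows that the coverage of either $\tilde B$ or $\tilde C$ is within $h$ of the value obtained by treating $\hat\jmath$ as independent of $X$.

If $j$ is not misleading, the set that $\tilde C$ uses at index $j$ has unconditional coverage at least $1-\alpha-3h$. For $j=J$ this follows from $g_J(\theta)\ge1-3h$ and the union bound. Together with (3.1), this proves (a). The same reasoning gives

$$P_\theta(\theta\in\tilde B)\ge E_\theta q_{\hat\jmath}-4h. \tag{3.2}$$

We next show that, for large $\rho$,

$$P^{b,\mu}(\hat\jmath\ge j)\ge1-h\quad\text{if }b^2u_j\le1\text{ and }u_j|\mu|\le h/3. \tag{3.3}$$

Suppose that $j\ge1$, and write $u=u_j$ and $\lambda=(1+u)^{1/2}$. Under $P^{b,\mu}$, we have $u\hat\theta\sim N(u\mu,s^2I)$, where

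$$s^2=u^2b^2+u^2/t\le u+u^2/t.$$

Since $\lambda\le2$ and $\lambda-1\ge u/3$,

$$\frac{1+u}{(1+s^2)^{1/2}}\ge\frac{\lambda}{(1+u^2/t)^{1/2}}\ge\lambda-\frac{u^2}t\ge\lambda-\frac{3u}t(\lambda-1).$$

For large $\rho$, $3u/t\le h/3$. Lemma 2.1, (v) and (i) now give

$$Eg_j(\hat\theta)\ge q_j(q_0/q_j)^{3u/t}-h/3\ge q_j-2h/3.$$

By (iii), $g_j(\hat\theta)$ has variance at most $s^2$. Thus it falls below $q_j-h$ with probability at most $9s^2/h^2$, which is at most $h$ for large $\rho$. This proves (3.3).

Part (c) follows with $\beta_1=h/(9z_h)$. For (b), take the largest $j$ with $b^2u_j\le1$. Then $\Gamma(b)\le q_j+h$, while (3.3) gives $Eq_{\hat\jmath}\ge q_j-h$. Now average (3.2) over $\theta$. □

**PROOF OF THEOREM 3.1.** We may assume $\varepsilon\le\alpha/2$, and it suffices to obtain (b) and (c) with $4\varepsilon$ in place of $\varepsilon$. Put $R=41/\varepsilon$. Choose $h=\alpha/(J+1)$ so small that $6h\le\varepsilon$ and

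$$6h\exp\left[-\{(x-R)^+\}^2/4\right]\le\frac{10^{-5}\varepsilon^2}{2(1+x)^6}\quad\text{for all }x\ge0. \tag{3.4}$$

Choose $\rho_0\ge\rho_1$ so that $\rho\ge\rho_0$ implies (2.3) and $\kappa\ge h^{-2}$. Set $\beta=\min\{\beta_1,\varphi(z_{\alpha/2})\}$. All these choices depend only on $\alpha$ and $\varepsilon$.

By (2.4), $\eta_0\le1/\kappa\le h^2$. The seminorm $r$ of Theorem 2.1 therefore satisfies

$$r(x)\le5|x|/\kappa\le h|x|,\qquad Er(Z)\le18\eta_0^{1/2}\le18h. \tag{3.5}$$

*The rule.* Use independent auxiliary variables in each of the following steps. With probability $\varepsilon$, take $B=C=B^*$. Otherwise draw $Y_{h^2}$, and let $F$ be the event $r(Y_{h^2}/h)\le R$. On $F$, take $(B,C)=(\tilde B,\tilde C)$. Off $F$, take $B=C=B_0(X)$. The randomized version of the event $X\in S$ is that the rule of Lemma 3.1 is used and $\hat\jmath=J$.

*Coverage.* The map $y\mapsto r(y/h)$ is convex and 1-Lipschitz. Hence (iv) gives

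$$P_\theta(F)\le\exp\left[-\{(r(\theta)-R)^+\}^2/2\right].$$

Let $g(Z)=P_\theta(\theta\in\tilde C\mid X)$. By Lemma 3.1(a) and the first bound of Lemma 2.2,

$$E_\theta\left[1_F\{g(Z)-1_K(Z)\}\right]\ge-5hP_\theta(F)-hP_\theta(F)^{1/2}\ge-6hP_\theta(F)^{1/2}.$$

Theorem 2.1 and (3.4) now give, for every $\theta$,

$$P_\theta(\theta\in C)\ge1-\alpha+\varepsilon\Delta(\theta)-6hP_\theta(F)^{1/2}\ge1-\alpha+\varepsilon\Delta(\theta)/2. \tag{3.6}$$

*Performance.* Suppose that $b^2\le1/\eta_0$ and $|\mu|\le\kappa$. By (3.5), the expectation of $r(Y_{h^2}/h)$ under $P^{b,\mu}$ is at most $5+18+18=41$. Thus $P^{b,\mu}(F)\ge1-\varepsilon$, and the rule of Lemma 3.1 is used with probability at least $1-2\varepsilon$.

This proves (c) with $3\varepsilon$, since $\beta\rho\le\kappa\le1/\eta_0$. It also proves (b) with $3\varepsilon$ when $b^2\le1/\eta_0$. If $b^2>1/\eta_0$, then

$$\Gamma(b)\le\gamma((1+\eta_0)K)=1-\alpha+\varepsilon,$$

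and (b) follows from (3.6). This completes the proof for randomized rules.

*Removing the randomization.* The rule has countably many possible actions. Each consists of a value of $\eta$ and a decision whether to intersect with $C'$. Apply Lemma A.1 with tolerance $\varepsilon\Delta/4$ to three scores: coverage by $C$, coverage by $B$, and the decision to intersect. They are lower semicontinuous when $C'$ has open graph.

For the first score use the lower bound (3.6). For the other two use their expectations. These are continuous in $\theta$ by dominated convergence, since the boundary of $K$ is a null set. The resulting nonrandomized rule retains the surplus $\varepsilon\Delta(\theta)/4$ in (a), and loses less than $\varepsilon$ in (b) and (c). □

The standardized critical value determines exactly when recentering can make the average coverage tend to one.

**COROLLARY 3.1.** *Fix $0<\alpha<1/2$ and $b>0$, and consider any sequence of dimensions, covariances and seminorms. There are minimax balls $B$ of radius $c$ with $P^b(\theta\in B)\to1$ if and only if $\rho\to\infty$.*

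**PROOF.** Put $\lambda=(1+b^{-2})^{1/2}$. By (2.2) and the slab containing $K$,

$$\Phi\{z_\alpha+(\lambda-1)\rho\}\le\Gamma(b)\le2\Phi(\lambda\rho)-1.$$

Necessity follows from (1.3). Sufficiency follows from Theorem 3.1, with $\varepsilon$ tending to zero slowly enough. □

To reduce the radius we need a candidate $C'$ that is small near the origin. Symmetrization supplies one. In the Euclidean case, the argument expresses the observation of Stein (1962) that $\theta$ and $X-\theta$ are nearly orthogonal.

**LEMMA 3.2.** *For every $p$, $\Sigma$, seminorm and $\theta$, and $0<\alpha<1/2$,*

$$P_\theta\{\|\theta-X/2\|<\|X\|/2+\sigma z_\alpha\}\ge1-\alpha. \tag{3.7}$$

**PROOF.** We have $\|\theta-X/2\|-\|X\|/2=f(Z)$, where

$$f(z)=\tfrac12(\|\theta-z\|-\|\theta+z\|).$$

This function is odd, so $\gamma(f\le0)\ge1/2$. It is also $\sigma$-Lipschitz, so (ii) gives $\gamma(f\le\sigma s)\ge\Phi(s)$ for $s>0$. Let $s$ increase to $z_\alpha$. □

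The ball in (3.7) has unbounded radius and so does not dominate $B_0$. Theorem 3.1 removes this defect.

**THEOREM 3.2.** *Let $0<\alpha<1/2$ and $0<\varepsilon<1/2$.*

(a) *There is a constant $\rho_2(\alpha,\varepsilon)$ such that, whenever $\rho\ge\rho_2$, some nonrandomized ball has coverage above $1-\alpha$ at every $\theta$, has radius $T(X)\le c$ for every $X$, and satisfies*

$$P^b\left[T(X)\le\{\tfrac12(1+b^2)^{1/2}+\varepsilon\}c\right]\ge1-\varepsilon,\qquad0\le b^2\le3.$$

(b) *Let $\Sigma=I$ and $\|x\|=\max_i|x_i|$. As $p\to\infty$, the radius $T$ of any ball with coverage at least $1-\alpha$ at every $\theta$ satisfies*

$$\liminf_{p\to\infty}P_0\{T\ge(\tfrac12-\varepsilon)c\}\ge1-\alpha.$$

**PROOF.** (a) Apply Theorem 3.1, with tolerance $\varepsilon/2$, to the ball $C'$ in (3.7), whose graph is open. Report $C'(X)$ if $X\in S$ and its radius is below $c$. Otherwise report $B$. The reported ball contains $C$, so its coverage exceeds $1-\alpha$.

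Take $\rho$ so large that also $\beta\rho\ge3$, $z_\alpha/\rho\le\varepsilon/2$ and $\Phi(\varepsilon\rho/2)\ge1-\varepsilon/2$. Under $P^b$, $X$ is distributed as $(1+b^2)^{1/2}Z$. By (2.2) and Theorem 3.1(c), with probability at least $1-\varepsilon$ we have both

$$X\in S\qquad\text{and}\qquad\|X\|<(1+b^2)^{1/2}(1+\varepsilon/2)c.$$

On this event $T\le\|X\|/2+\sigma z_\alpha$, which gives the stated bound.

(b) We use a sparse mixture of the kind familiar in signal detection (Ingster, 1997). Here $c^2\sim2\log p$. Put $a=(1-2\varepsilon)c/2$ and $w=p^{-3/4}$. Let the $\theta_i$ be independent, taking the values $a,-a,0$ with probabilities $w,w,1-2w$.

If $T<a$, each coordinate interval omits at least one of $\pm a$. The $\theta_i$ are independent given $X$, so under this mixture

$$P(\text{coverage},\,T<a)\le\left[1-w\int\min\{\varphi(x-a),\varphi(x+a)\}\,dx\right]^p=\{1-2w\Phi(-a)\}^p.$$

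This tends to zero, because

$$pw\Phi(-a)=p^{\{1-(1-2\varepsilon)^2\}/4+o(1)}\to\infty.$$

Hence $P(T<a)\le\alpha+o(1)$ under the mixture.

The chi-square divergence of the law of one $X_i$ from $N(0,1)$ is $4w^2(\cosh a^2-1)$, and

$$pw^2e^{a^2}=p^{\{(1-2\varepsilon)^2-1\}/2+o(1)}\to0.$$

So the total variation distance between the law of $X$ and $N(0,I)$ tends to zero. Therefore $P_0(T<a)\le\alpha+o(1)$. □

## 4. Comments and generalizations

Take $\|x\|=\sup_{a\in\mathcal A}|a'x|/(a'\Sigma a)^{1/2}$ for any family $\mathcal A$ of nonzero vectors. The theorems then concern simultaneous intervals for all the quantities $a'\theta$. They require only that the multiplier $c$ be large. Nothing is assumed about the number of intervals or their correlations. The new intervals are all centered by one vector estimate, so linear relations among the contrasts are preserved. The origin can be replaced by any prior guess, by translation.

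Some lower bound on $\rho$ is necessary, since the usual sphere is admissible for $p\le2$ (Joshi, 1969). The bound obtained here is very wasteful, as (2.3) shows, and we claim no dominating procedure for problems of ordinary size. By contrast, (3.7) holds without any such condition. For $10^4$ independent unit-variance coordinates and $\alpha=.05$, its median half-width at the origin is about 3.6, against about 4.6 for the Šidák intervals.

The factor one half is sharp over the class of all norms, but not for each norm. Valid Euclidean balls can have radius of order $p^{1/4}$ at the origin (Li, 1989; Baraud, 2004). Theorem 3.1 transfers any such advantage to a dominating set. Thus, when $\rho$ is large, the additional demand of domination costs at most $\varepsilon$ in the probability of attaining a given size at the origin.

Two questions remain open. One is whether a smooth shrinkage factor in closed form can achieve the conclusions of Theorem 3.1. The other is whether the theorem holds, uniformly over norms, when the variance is estimated.

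## APPENDIX

The following lemma adapts the elimination of randomization of Dvoretzky, Wald and Wolfowitz (1951) to a noncompact parameter space. Let $X\sim N_p(\theta,I)$, and let $\omega$ be an independent auxiliary variable.

**LEMMA A.1.** *Let $a(x,\omega)$ be a Borel rule with countably many possible values. For $i=1,\dots,n$, let $s_i(a,\theta,x)\in\{0,1\}$ be lower semicontinuous in $(\theta,x)$ for each $a$. Suppose that*

$$E_\theta s_i(a(X,\omega),\theta,X)\ge l_i(\theta)$$

*for all $\theta$, with $l_i$ continuous. Let $e$ be continuous, with $e(\theta)\ge e_0(1+|\theta|)^{-6}$ for some $e_0>0$. Then there is a Borel rule $a^*(x)$ such that*

$$E_\theta s_i(a^*(X),\theta,X)\ge l_i(\theta)-e(\theta)\quad\text{for all }i\text{ and }\theta.$$

**PROOF.** Write $\varphi_p$ for the density of $Z$. Choose $L$ so that $P(|Z|>L+|\theta|/2)<e(\theta)$ for every $\theta$. For a closed Euclidean ball $U$ centered at $\vartheta$, put

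$$f_{i,U}(a,x)=1\{|x-\vartheta|\le L+|\vartheta|/2\}\min_{\theta\in U}\varphi_p(x-\theta)s_i(a,\theta,x).$$

The minimum is lower semicontinuous in $x$. As $U$ shrinks, it increases to its value at $\vartheta$. By monotone convergence, every $\vartheta$ is therefore the center of a ball $U$ of positive radius for which

$$\int Ef_{i,U}(a(x,\omega),x)\,dx>\max_U(l_i-e),\qquad i=1,\dots,n. \tag{A.1}$$

Cover each shell $\{k\le|\vartheta|\le k+1\}$ by finitely many such balls with centers in that shell. It suffices to find a nonrandomized rule that satisfies (A.1) for all the chosen balls.

Partition the sample space into unit cubes. Each chosen $f_{i,U}$ vanishes outside finitely many cubes. Conversely, only finitely many of them are nonzero on a given cube, because $|x-\vartheta|\le L+|\vartheta|/2$ bounds $|\vartheta|$. Since the inequalities (A.1) are strict, it is enough to approximate finitely many integrals on each cube as closely as we please.

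Divide a cube into $M$ parts of equal volume, and use an independent copy of $\omega$ on each part. Each of the resulting integrals has the required mean. Its variance is at most $1/M$, since $0\le f_{i,U}\le1$. By Chebyshev's inequality, for large $M$ some realization gives all the required approximations. Fix such a realization on each cube. □

## REFERENCES

Abeysekera, W. and Kabaila, P. (2017). Optimized recentered confidence spheres for the multivariate normal mean. *Electron. J. Statist.* **11** 1798–1826.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* **38** 51–82.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32** 528–551.

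Benjamini, Y., Madar, V. and Stark, P. B. (2013). Simultaneous confidence intervals uniformly more likely to determine signs. *Biometrika* **100** 283–300.

Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. *Ann. Statist.* **4** 33–50.

Bogachev, V. I. (1998). *Gaussian Measures.* Amer. Math. Soc., Providence.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109** 1054–1070.

Casella, G. and Hwang, J. T. (1983). Empirical Bayes confidence sets for the mean of a multivariate normal distribution. *J. Amer. Statist. Assoc.* **78** 688–698.

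Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. *Statist. Sci.* **27** 51–60.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22** 1–21.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* **68** 117–130.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21** 364–379.

Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Ann. Statist.* **36** 875–905.

Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* **10** 868–881.

Hwang, J. T. and Casella, G. (1984). Improved set estimators for a multivariate normal mean. *Statist. Decisions*, Suppl. **1** 3–16.

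Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.* **38** 1868–1875.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* **40** 1042–1067.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110** 597–614.

Samworth, R. (2005). Small confidence sets for the mean of a spherically symmetric distribution. *J. Roy. Statist. Soc. Ser. B* **67** 343–361.

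Shinozaki, N. (1989). Improved confidence sets for the mean of a multivariate normal distribution. *Ann. Inst. Statist. Math.* **41** 331–346.

Stein, C. (1962). Confidence sets for the mean of a multivariate normal distribution. *J. Roy. Statist. Soc. Ser. B* **24** 265–296.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* **9** 9–18.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* **46** 679–710.

Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a multivariate normal mean. *Ann. Statist.* **25** 2228–2258.

Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.
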